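\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{Weighted Lyapunov functions for systems with source terms:\\
A converse theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted integrals of the state and its derivatives are the standard Lyapunov
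functions for hyperbolic balance laws. For large source terms, the known
weights can fail long before stability is lost. We determine which systems have
a Lyapunov function of this type when products of derivatives of different
orders are admitted. We consider linear systems on an interval or a network,
with smooth coefficients and with nonzero speeds that are distinct on each edge.
Such a function exists if and only if all eigenvalues have negative real part
and the boundary matrix, corrected by the diagonal of the source term, satisfies
the classical condition $\rho_2<1$. For $2\times2$ systems with speeds of
opposite sign and proportional, possibly delayed, feedback at each end, this is
equivalent to exponential stability.

For fixed bounds on the dimension, the speeds and the boundary dissipation, the
number of derivatives is polynomial in the size of the normalized source term,
however close the spectrum is to the imaginary axis. Examples show that at least
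linear growth is unavoidable. For the example by Bastin and Coron, one
derivative suffices up to the limit of stabilizability. The construction also
gives Lyapunov functions for small classical solutions of quasilinear systems
whose linearization satisfies the two conditions.
\end{abstract}

\section{Introduction}

Many stability proofs for hyperbolic systems with boundary feedback use
a weighted $L^2$-norm of the state. Exponential weights are the classical
choice, see \cite{CAB07,CBA08,BC16}. Source terms restrict this method.
The systems for which suitable diagonal weights exist were characterized in
\cite{BC11} in the $2\times 2$ case; see \cite{Hayat} for the $C^1$-norm.

The restriction is visible in an example by Bastin and Coron
\cite[Section 5.6]{BC16}, with a source term of size $\cM$ on an interval of
length $L$. The estimate with exponential weights in \cite{GG19} gives a
stabilizing gain for $\cM L<0.139\ldots$ Gugat \cite{Gugat} introduced
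hyperbolic weights that reach $\cM L<1/2$. He also studied time delays and
quasilinear systems, and asked whether his weights are useful on networks.
By the criterion in \cite{BC11}, no diagonal weights get beyond $\cM L=\pi/4$.
Yet the spectral analysis of Huang, Wang and Zhou \cite{HWZ} shows that the
limit of stabilizability is $\cM L=\pi$. For a spectral stability test for more
general $2\times2$ systems, see \cite{BABM}.

Lyapunov functions beyond such thresholds are provided by Datko's converse
theorem \cite{Datko}. They are nonlocal: they couple the values of the state at
different points. The same holds for the functionals obtained by backstepping
\cite{CVKB} or with partial integral operators \cite{Peet}.
Here we ask how far one can get with weights alone, that is, with functionals
\begin{equation}\label{V}
V(y)=\int\sum_{j,l=0}^m(\partial_x^jy)^\top P_{jl}(x)\,\partial_x^ly\,dx .
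\end{equation}
The usual $H^2$-Lyapunov functions have this form. They apply the same weights
to $y$, $y_t$ and $y_{tt}$ separately, and so they inherit the restriction on
the source term.

We show that mixed terms remove this restriction. For the smooth, edgewise
strictly hyperbolic systems of Section~\ref{sec:def}, a Lyapunov function
\eqref{V} exists exactly when the spectrum lies in the open left half-plane and
a corrected boundary matrix satisfies the dissipativity condition of
\cite{CBA08} (Theorem~\ref{thm:main}). Networks with cycles and time delays are
included. We also estimate the order $m$. If the normalized source term has
size $B$, then $m\le CB^5$ suffices, where $C$ depends only on the dimension,
bounds for the speeds and the boundary dissipation (Theorem~\ref{thm:upper}).
There are systems for which $m$ must grow at least linearly in $B$
(Theorem~\ref{thm:lower}). We know of no earlier converse theorem for the class
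\eqref{V} with general source terms, and of no earlier bounds on $m$.

Several tools have a history. We remove the source term at the highest order by
a correction in the spirit of \cite{SK}. Such corrections underlie the
high-frequency damping estimates in \cite{MZ,FR}, where the lower order
remainder is controlled by linear decay estimates. We absorb this remainder
into the functional itself. For this we use a B\'ezoutian identity of the kind
familiar from quadratic differential forms \cite{WT}. For ordinary differential
equations, the use of higher derivatives in Lyapunov's method is discussed in
\cite{Butz,AP}. The lower bound uses a form of quadratic separation \cite{IH}.

Section~\ref{sec:example} treats the example by Bastin and Coron.
The general setting and the converse theorem are stated in
Section~\ref{sec:def}. Section~\ref{sec:prop} collects the estimates for the
construction, which is carried out in Section~\ref{sec:suff}.
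Necessity is proved in Section~\ref{sec:nec} and the lower bounds in
Section~\ref{sec:lower}. Section~\ref{sec:quasi} deals with quasilinear systems.

\section{The example by Bastin and Coron: Trigonometric weights}
\label{sec:example}

For $\cM>0$ and $x\in(0,L)$, the example reads
\begin{equation}\label{BC}
\begin{aligned}
(\delta_+)_t+(\delta_+)_x+\cM\delta_-&=0, &\qquad \delta_+(t,0)&=k\,\delta_-(t,0),\\
(\delta_-)_t-(\delta_-)_x+\cM\delta_+&=0, & \delta_-(t,L)&=\delta_+(t,L).
\end{aligned}
\end{equation}
It is not exponentially stable for $|k|\ge1$, see \cite[Lemma 3.1]{HWZ}.
Let $|k|<1$ and put $\theta=\frac\pi4-\arctan k\in(0,\frac\pi2)$.
The functions $u=\delta_++\delta_-$ and $v=\delta_+-\delta_-$ satisfy
\[
u_t+v_x+\cM u=0,\quad v_t+u_x-\cM v=0,\quad
v(t,0)=-\tan\theta\;u(t,0),\quad v(t,L)=0 .
\]
Hence $v_{tt}=v_{xx}+\cM^2v$, and $v_t+\cM v=\tan\theta\;v_x$ at $x=0$.

Suppose that $\cM L+\theta<\pi$. Then the weight $\zeta(x)=\cM\cot(\cM x+\theta)$
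is smooth on $[0,L]$, and $\zeta'+\zeta^2=-\cM^2$. For
$p=\cM v-u_x=v_t$ and $w=v_x-\zeta v$ we obtain
\[
p_t=w_x+\zeta w,\quad w_t=p_x-\zeta p,\quad
p(t,0)=\tan\theta\;w(t,0),\quad p(t,L)=0 .
\]
With $\varepsilon=\sin\theta\cos\theta\le\frac12$ and $\psi>2\max|\zeta|$, define
\begin{equation}\label{V1}
V=\int_0^L\left(p^2+w^2-2\varepsilon e^{-\psi x}p\,w\right)dx .
\end{equation}
Integration by parts gives, for smooth solutions,
\[
\frac{dV}{dt}=-\tan\theta\;w(t,0)^2-\varepsilon e^{-\psi L}w(t,L)^2
-\varepsilon\int_0^Le^{-\psi x}\left((\psi+2\zeta)w^2+(\psi-2\zeta)p^2\right)dx .
\]
So $V$ decays exponentially, and by density this holds for all $H^1$-solutions.
The equations $v_x-\zeta v=w$, $v(L)=0$ and $u_x=\cM v-p$,
$u(0)=-\cot\theta\;v(0)$ show that $V$ is equivalent to the squared $H^1$-norm
on the states that satisfy the boundary conditions.

Suppose instead that $\cM L+\theta\ge\pi$. With $\omega=\sqrt{\cM^2-\sigma^2}$,
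the expression $\omega L+\arctan\frac{\omega\tan\theta}{\cM+\sigma}$ equals
$\cM L+\theta$ at $\sigma=0$ and vanishes at $\sigma=\cM$. So it equals $\pi$
for some $\sigma\in[0,\cM)$. Then $v=e^{\sigma t}\sin(\omega(L-x))$ and
$u=-v_x/(\cM+\sigma)$ form a solution that does not decay.
We have proved the following statement. The stability region is due to
\cite{HWZ}; the point here is the functional.

\begin{proposition}\label{prop:BC}
The system \eqref{BC} is exponentially stable if and only if $|k|<1$ and
$\cM L<\frac{3\pi}4+\arctan k$. In this whole region, \eqref{V1} is a strict
Lyapunov function for the $H^1$-norm.
\end{proposition}

\section{Definition of weighted Lyapunov functions and the converse theorem}
\label{sec:def}

We scale all lengths to $1$ and consider real systems
\begin{equation}\label{sys}
y_t+\Lambda(x)y_x+M(x)y=0,\qquad y_\inn=K\,y_\out ,\qquad x\in[0,1].
\end{equation}
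Here $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$ and $M$ are of class $C^\infty$,
no $\lambda_i$ has a zero, and $K\in\mathbb R^{n\times n}$.
The inflow end of the $i$-th component is $x_i=0$ if $\lambda_i>0$ and $x_i=1$
otherwise. The vectors $y_\inn$ and $y_\out$ have the entries $y_i(x_i)$ and
$y_i(1-x_i)$. We write $[y]_K=y_\inn-Ky_\out$.

The indices $1,\dots,n$ are partitioned into groups, called \emph{edges}.
Throughout the paper we assume that $M$ is block diagonal for this partition,
and that $\lambda_i(x)\neq\lambda_j(x)$ for all $x$ if $i\ne j$ belong to the
same edge. With one edge, \eqref{sys} is a strictly hyperbolic system on an
interval. With several edges it describes a network, and $K$ contains the node
conditions. A time delay $\tau>0$ is an edge with one component, speed $1/\tau$
and no source term.

Let $\cA=-\Lambda\partial_x-M$ and
\[
X_m=\{y\in H^m(0,1)^n:\ [\cA^jy]_K=0\text{ for }0\le j<m\}.
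\]
We use the following standard facts, see \cite[Appendix A]{BC16} and
\cite{NRL}. The restriction $A$ of $\cA$ to $X_1$ generates a $C_0$-semigroup
$S(t)$ on $X_0=L^2$ and has compact resolvent $R(s)=(s-A)^{-1}$. The domain of
$A^m$ is $X_m$, and its graph norm is equivalent to the $H^m$-norm. We complexify
these spaces when needed, and extend real quadratic forms to Hermitian forms.

\begin{definition}
A \emph{weighted Lyapunov function of order $m$} is a functional \eqref{V} with
continuous, real, block diagonal weights $P_{jl}=P_{lj}^\top$ on $[0,1]$ such
that, for some $c,\nu>0$,
\[
V(y)\ge c\,\|y\|_{H^m}^2\quad\text{and}\quad V(S(t)y)\le e^{-\nu t}V(y)
\qquad(y\in X_m,\ t\ge0).
\]
\end{definition}

Thus $V$ couples neither different points nor different edges. Inserting an
eigenfunction shows that all eigenvalues of $A$ have real part at most $-\nu/2$.
Then $A^m:X_m\to L^2$ is an isomorphism that commutes with $S(t)$, so
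\eqref{sys} is exponentially stable in $L^2$ as well.

Let $|\cdot|$ denote the Euclidean norm and the induced matrix norm. Define
\[
\rho_2(K)=\inf\{|\Delta K\Delta^{-1}|:\ \Delta\text{ positive diagonal}\},\qquad
D=\diag\left(\exp\left(-\int_0^1\frac{M_{ii}}{|\lambda_i|}\,dx\right)\right).
\]

\begin{theorem}\label{thm:main}
Under the assumptions of this section, the following statements are equivalent.
\begin{itemize}
\item[(i)] The system \eqref{sys} has a weighted Lyapunov function of some order.
\item[(ii)] All eigenvalues of $A$ have negative real part, and $\rho_2(KD)<1$.
\end{itemize}
\end{theorem}

The proof occupies Sections~\ref{sec:prop}--\ref{sec:nec}. It starts with the
substitution
\begin{equation}\label{gauge}
y_i\ \mapsto\ \Delta_{ii}\exp\left(\int_{x_i}^x\frac{M_{ii}}{\lambda_i}\right)y_i .
\end{equation}
This removes the diagonal of $M$ and replaces $K$ by $\Delta KD\Delta^{-1}$. It
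preserves the eigenvalues and the existence of a weighted Lyapunov function of a
given order. So if $\rho_2(KD)<1$, we may assume that the system is
\emph{normalized}, in the sense that
\begin{equation}\label{norm}
\begin{gathered}
M_{ii}=0,\qquad |K|\le\rho,\qquad |M|+|\Lambda'|\le B,\qquad |M'|\le B^2,\\
c_0\le|\lambda_i|\le 1/c_0,\qquad
|\lambda_i-\lambda_j|\ge c_0\quad(i\ne j\text{ on the same edge})
\end{gathered}
\end{equation}
with numbers $\rho<1$, $c_0>0$ and $B\ge1$.

\section{Properties of the exponential weights and of the resolvent}
\label{sec:prop}

In this section and the next we assume \eqref{norm}. The letters $c$, $C$,
$C_0$, $C_1$ denote positive constants that depend only on $n$, $\rho$ and $c_0$.

Define $\mu>0$ by $e^{-\mu}=(1+\rho^2)/2$, and let $\gamma=\mu c_0/2<1$. On $L^2$
we use the norm
\[
\|y\|^2=\int_0^1\sum_{i=1}^n h_i(x)|y_i|^2\,dx,\qquad
h_i(x)=\frac{e^{-\mu|x-x_i|}}{|\lambda_i(x)|},
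\]
with the inner product $\langle\cdot,\cdot\rangle$. For $w\in H^1$, integration
by parts and $|w_\inn|\le\rho|w_\out|+|[w]_K|$ give
\begin{equation}\label{basic}
\begin{aligned}
2\re\langle-\Lambda w_x,w\rangle
&\le-2\gamma\|w\|^2+|w_\inn|^2-e^{-\mu}|w_\out|^2\\
&\le-2\gamma\|w\|^2-c|w_\out|^2+C_0|[w]_K|^2 .
\end{aligned}
\end{equation}
Fix $\beta$ with $B\le\beta\le CB$ and $\|My\|\le\frac\beta2\|y\|$ for all $y$.
By \eqref{basic},
\begin{equation}\label{diss}
\re\langle Az,z\rangle\le\tfrac\beta2\|z\|^2\qquad(z\in X_1).
\end{equation}

Let $N_{ij}=M_{ij}\lambda_j/(\lambda_j-\lambda_i)$ if $i\neq j$ belong to the
same edge, and $N_{ij}=0$ otherwise. Put $Z=\Lambda N'-\Lambda N\Lambda^{-1}M$.
Then
\[
N-\Lambda N\Lambda^{-1}=M,\qquad |N|\le CB,\qquad |Z|\le CB^2 .
\]
For $z\in H^1$ and $w=(\cA+N)z$ define
\begin{align*}
F(z)&=\|w\|^2+B^2\|z\|^2,\\
E(z)&=-2\gamma\|w\|^2+2\re\langle Zz,w\rangle+C_0|[Nz]_K|^2
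      +2B^2\re\langle\cA z,z\rangle .
\end{align*}

\begin{lemma}\label{lem:F}
\textbf{a)} If $z(t)$ is a solution of \eqref{sys} in $X_2$, then $w=(A+N)z$
satisfies
\begin{equation}\label{transport}
w_t+\Lambda w_x=Zz,\qquad [w]_K=[Nz]_K ,
\end{equation}
and $\frac{d}{dt}F(z)\le E(z)$.

\textbf{b)} For $z\in X_1$ we have
$c\|(\beta-A)z\|^2\le F(z)\le C\|(\beta-A)z\|^2$.

\textbf{c)} For $z\in X_1$ we have $E(z)\le-\gamma F(z)+CB^4\|z\|^2$.

\textbf{d)} There is a number $\kappa=CB^8$ such that for $u\in X_2$ and
$z=(\beta-A)u$,
\[
E(z)\le-\tfrac\gamma2F(z)+\kappa\|u\|^2 .
\]
\end{lemma}

\begin{proof}
\textbf{a)} We have $w=z_t+Nz$, and $z_t$ solves \eqref{sys}. Hence
\[
w_t+\Lambda w_x=-Mz_t+Nz_t-\Lambda N\Lambda^{-1}(z_t+Mz)+\Lambda N'z=Zz .
\]
The boundary identity follows from $[z_t]_K=0$. Now apply \eqref{basic}.

\textbf{b)} By \eqref{diss}, $\|(\beta-A)z\|\ge\frac\beta2\|z\|$. Moreover,
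$\|w+(\beta-A)z\|=\|(\beta+N)z\|\le CB\|z\|$.

\textbf{c)} Since $\|z_x\|\le C(\|w\|+B\|z\|)$, we have
\[
|[Nz]_K|^2\le CB^2\max|z|^2\le CB^2\|z\|(\|z\|+\|z_x\|)
\le CB^2\|z\|\,\|w\|+CB^3\|z\|^2 .
\]
Thus $E(z)\le-2\gamma\|w\|^2+CB^2\|z\|\,\|w\|+CB^3\|z\|^2$, and Young's
inequality gives the claim.

\textbf{d)} The generator $G$ of a contraction semigroup satisfies
$\|Gu\|^2\le4\|u\|\,\|G^2u\|$, see \cite{KR}. With $G=A-\beta$ and b) this gives
$\|z\|^2\le C\|u\|F(z)^{1/2}$. Insert this in c) and use Young's inequality.
\end{proof}

The remainder $\kappa\|u\|^2$ will be absorbed by means of a rational function of
$A$. For numbers $p_1,\dots,p_r$ with positive real parts, let
\begin{equation}\label{blaschke}
q(s)=\prod_{j=1}^r(p_j-s),\qquad q^\sharp(s)=\prod_{j=1}^r(\bar p_j+s),\qquad
b=\frac{q^\sharp}{q}.
\end{equation}
We call $b$ a \emph{Blaschke product} of degree $r$. Each factor
$(\bar p_j+s)/(p_j-s)$ has modulus at most $1$ for $\re s\le0$.

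\begin{lemma}\label{lem:R}
Assume that all eigenvalues of $A$ have negative real part, and let
$\omega=\gamma/8$.

\textbf{a)} There is $C_1\ge1$ such that $R(s)$ exists and $\|R(s)\|\le C$
whenever $\re s\ge-2\omega$ and $|s|\ge C_1B^2$.

\textbf{b)} There is a Blaschke product $b_0$ of degree at most $CB^2$ such that
$b_0R$ is holomorphic near the strip $-\omega\le\re s\le0$, and
$\|b_0(s)R(s)\|\le e^{CB^2}$ for $\re s=-\omega$.

\textbf{c)} For each $\varepsilon>0$ there is a Blaschke product $b$ of degree at
most $C_\varepsilon B^5$ with
\[
\|b(A)(\beta-A)^{-2}\|\le\varepsilon B^{-4}.
\]
Here $C_\varepsilon$ depends only on $\varepsilon$, $n$, $\rho$ and $c_0$.
\end{lemma}

\begin{proof}
\textbf{a)} Let $z\in X_2$ and $g=(s-A)z$. Lemma~\ref{lem:F} a) and c), applied
at $t=0$ to the solution that starts at $z$, give
\[
(2\re s+\gamma)F(z)\le2F(g)^{1/2}F(z)^{1/2}+CB^4\|z\|^2 .
\]
Here $2\re s+\gamma\ge\gamma/2$, and
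$|s|^2\|z\|^2=\|Az+g\|^2\le C(F(z)+F(g))$. If $C_1$ is large, it follows that
$F(z)\le CF(g)$. So $s$ is not an eigenvalue, and $R(s)$ exists. Since $R(s)$
commutes with $\beta-A$, Lemma~\ref{lem:F} b) gives the bound.

\textbf{b)} Let $Y(x,s)$ solve $\Lambda Y_x+(s+M)Y=0$ with $Y(0,s)=I$. Let
$\Gamma(s)=[Y(\cdot,s)]_K$, taken column by column, and $\chi=\det\Gamma$. The
zeros of the entire function $\chi$ are the eigenvalues of $A$. Because $\Lambda$
is real and diagonal, each solution $\varphi=Yv$ satisfies
$\big|\partial_x|\varphi|^2\big|\le C(|\re s|+B)|\varphi|^2$. Variation of
constants and Cramer's rule therefore show that $\chi R$ is entire and that
\begin{equation}\label{chiup}
|\chi(s)|+\|\chi(s)R(s)\|\le e^{CB}\qquad(|\re s|\le10\beta).
\end{equation}
If $\re s=\beta$, then
$\re\langle-\Lambda\varphi_x,\varphi\rangle
=\re\langle(s+M)\varphi,\varphi\rangle\ge0$.
So \eqref{basic} gives $|\varphi_\out|\le C|\Gamma(s)v|$, and the same bound
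follows for $\varphi_\inn$. Hence $|v|=|\varphi(0)|\le C|\Gamma(s)v|$, and
\begin{equation}\label{chilow}
|\chi(s)|\ge c\qquad(\re s=\beta).
\end{equation}

Fix $\xi\in\mathbb R$ and $s_0=\beta+\ii\xi$. Let $\sigma_1,\dots,\sigma_l$ be
the zeros of $\chi$ in $|s-s_0|\le3\beta$, counted with multiplicity. By
\eqref{chiup}, \eqref{chilow} and Jensen's formula on $|s-s_0|\le9\beta$, we have
$l\le CB$. The entire function
\[
\chi_0(s)=\chi(s)\prod_{j=1}^l\frac{3\beta}{s-\sigma_j}
\]
is bounded by $e^{CB}$ on the circle $|s-s_0|=9\beta$, and hence inside it.
It has no zeros in $|s-s_0|\le3\beta$, and $|\chi_0(s_0)|\ge c$. Harnack's
inequality for $CB-\log|\chi_0|$ yields $|\chi_0|\ge e^{-CB}$ in
$|s-s_0|\le2\beta$. In particular, if $s=-\omega+\ii\xi$ is not an eigenvalue,
then
\begin{equation}\label{Rline}
\|R(s)\|\le e^{CB}\prod_{j=1}^l\frac{3\beta}{|s-\sigma_j|}.
\end{equation}

By a), the zeros of $\chi$ with real part greater than $-2\omega$ lie in the
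rectangle $-2\omega<\re s<0$, $|\im s|\le C_1B^2$. It is covered by at most $CB$
of the above discs of radius $3\beta$, so there are at most $CB^2$ such zeros.
Let
\[
b_0(s)=\prod_\sigma\frac{s-\sigma}{-\bar\sigma-s},
\]
where $\sigma$ runs through them with multiplicity. Then
$b_0R=(b_0/\chi)\,\chi R$ is holomorphic near the strip. Consider a zero
$\sigma_j$ in \eqref{Rline}. If $\re\sigma_j\le-2\omega$, then
$|s-\sigma_j|\ge\omega$. Otherwise the corresponding factor of $b_0(s)$ has
modulus at most $|s-\sigma_j|/\omega$. Therefore
\[
\|b_0(s)R(s)\|\le e^{CB}(3\beta/\omega)^l\le e^{CB^2}.
\]
By continuity this holds on the whole line $\re s=-\omega$.

\textbf{c)} Let $a=C_1B^3$. For an integer $J\ge1$ put
\[
b(s)=b_0(s)\left(\frac{a+s}{a-s}\right)^J,\qquad f(s)=\frac{b(s)}{(\beta-s)^2}.
\]
The poles of $f$ lie in $\re s>0$, and $f(s)=O(|s|^{-2})$ at infinity. The
resolvent is holomorphic and bounded on $\re s\ge0$. Closing the contour to the
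right and expanding $f$ in partial fractions, we get
\[
f(A)=\frac1{2\pi\ii}\int_{\re s=0}f(s)R(s)\,ds
=\frac1{2\pi\ii}\int_{\re s=-\omega}f(s)R(s)\,ds .
\]
The second equality holds by a) and b). For $s=-\omega+\ii\xi$,
\[
\left|\frac{a+s}{a-s}\right|^2=1-\frac{4a\omega}{(a+\omega)^2+\xi^2}
\le\exp\left(-\frac{4a\omega}{5\max\{a^2,\xi^2\}}\right).
\]
We use b) for $|\xi|\le a$ and a) for $|\xi|\ge a$, and obtain
\[
\|f(A)\|\le e^{CB^2-cJ/a}+C\int_0^\infty e^{-cJa/\xi^2}\frac{d\xi}{\xi^2}
\le e^{CB^2-cJ/B^3}+\frac{C}{\sqrt{JB^3}} .
\]
This is at most $\varepsilon B^{-4}$ once $J/B^5$ exceeds a constant that depends
only on $\varepsilon$, $n$, $\rho$ and $c_0$.
\end{proof}

\section{Weighted Lyapunov functions: A sufficient condition}
\label{sec:suff}

Assume that all eigenvalues of $A$ have negative real part. Take $b$ from
Lemma~\ref{lem:R} c), with an $\varepsilon$ to be fixed below, and write it as in
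\eqref{blaschke}. Let $m=r+2$ and
\[
q_j(s)=\prod_{i<j}(\bar p_i+s)\prod_{i>j}(p_i-s),\qquad j=1,\dots,r.
\]
Our candidate is
\begin{equation}\label{cand}
V(y)=F\big((\beta-\cA)\,q(\cA)y\big)
+2\kappa\sum_{j=1}^r\re p_j\;\|q_j(\cA)y\|^2 .
\end{equation}
Only block diagonal differential operators of order at most $m$ occur in it. So
for real $y$ it has the form \eqref{V}, with smooth, real, block diagonal weights.

Every differentiable function $v(t)$ with values in $L^2$ satisfies
\[
2\re p\;\frac{d}{dt}\|v\|^2=\|(\bar p+\partial_t)v\|^2-\|(p-\partial_t)v\|^2 .
\]
We apply this with $p=p_j$ and $v=q_j(\partial_t)y$. Since
$(\bar p_j+s)q_j=(p_{j+1}-s)q_{j+1}$, the sum over $j$ telescopes:
\begin{equation}\label{bezout}
\frac{d}{dt}\,2\sum_{j=1}^r\re p_j\;\|q_j(\partial_t)y\|^2
=\|q^\sharp(\partial_t)y\|^2-\|q(\partial_t)y\|^2 .
\end{equation}

For $y\in X_m$ put $u=q(A)y\in X_2$, $z=(\beta-A)u$ and
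\[
\mathcal E(y)=E(z)-\kappa\|u\|^2+\kappa\|q^\sharp(A)y\|^2 .
\]
By Lemma~\ref{lem:F} a) and \eqref{bezout}, we have
$\frac{d}{dt}V(y)\le\mathcal E(y)$ along solutions in $X_{m+1}$. Since
$q^\sharp(A)y=b(A)(\beta-A)^{-2}(\beta-A)z$, Lemma~\ref{lem:F} b) gives
\[
\kappa\|q^\sharp(A)y\|^2\le CB^8\,\varepsilon^2B^{-8}F(z)\le\tfrac\gamma4F(z)
\]
for an $\varepsilon$ that depends only on $n$, $\rho$ and $c_0$. With
Lemma~\ref{lem:F} d) we conclude that $\mathcal E(y)\le-\frac\gamma4F(z)$.

The zeros of $(\beta-s)^2q(s)$ lie in the resolvent set, so $(\beta-A)^2q(A)$ is
an isomorphism from $X_m$ onto $L^2$. Hence there is a number $c_*>0$, which
depends on the system, such that
\begin{equation}\label{key}
c_*\|y\|_{H^m}^2\le V(y)\le c_*^{-1}\|y\|_{H^m}^2,\qquad
\mathcal E(y)\le-c_*\|y\|_{H^m}^2\qquad(y\in X_m).
\end{equation}
Thus $V(S(t)y)\le e^{-c_*^2t}V(y)$ for $y\in X_{m+1}$, and by density for
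$y\in X_m$. We have proved the following theorem, and with it the implication
(ii)$\Rightarrow$(i) of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:upper}
Assume that \eqref{sys} satisfies \eqref{norm} and that all eigenvalues of $A$
have negative real part. Then \eqref{cand} is a weighted Lyapunov function of
order
\[
m\le C(n,\rho,c_0)\,B^5 .
\]
\end{theorem}

\begin{remark}
If $V$ is a weighted Lyapunov function of order $m$, then $V(y)+V(\cA y)$ is one
of order $m+1$. So on the class \eqref{norm}, the existence of weights of one
fixed order is equivalent to exponential stability. The order does not have to
grow when an eigenvalue approaches the imaginary axis. Note that $B$ is measured
after the substitution \eqref{gauge}, which may enlarge the off-diagonal entries
of $M$.
\end{remark}

\section{Weighted Lyapunov functions: A necessary condition}
\label{sec:nec}

Let $V$ be a weighted Lyapunov function of order $m$. We have already seen that
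all eigenvalues have negative real part. After \eqref{gauge} with $\Delta=I$ we
have $M_{ii}=0$, and it remains to show that $\rho_2(K)<1$.

Let $S_0(t)$ be the semigroup of \eqref{sys} with $M=0$. We first check that
\begin{equation}\label{compact}
f_k\rightharpoonup0\text{ in }L^2\quad\Longrightarrow\quad
(S(t)-S_0(t))f_k\to0\text{ in }L^2,
\end{equation}
a compactness property that goes back to \cite{NRL}. The identities
\eqref{transport} hold for every $K$. Let $f\in X_1$ and $z(t)=S(t)A^{-1}f$. Then
$e=S(t)f+Nz-S_0(t)f$ solves
\[
e_t+\Lambda e_x=Zz,\qquad [e]_K=[Nz]_K,\qquad e(0)=Nz(0).
\]
Integration along the characteristics gives
$\|(S(t)-S_0(t))f\|_{L^2}\le C_t\max_{[0,t]\times[0,1]}|z|$. By density this
holds for all $f\in L^2$. If $f_k\rightharpoonup0$, the corresponding $z_k$ are
bounded in $C([0,t];H^1)$ and tend to zero in $C([0,t];L^2)$. So they tend to
zero uniformly, which proves \eqref{compact}.

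Define $W(f)=V(A^{-m}f)$ and $W_0(f)=\int_0^1f^*Pf\,dx$, where
$P=\Lambda^{-m}P_{mm}\Lambda^{-m}$. The operators
$\partial_x^mA^{-m}-(-\Lambda)^{-m}$ and $\partial_x^jA^{-m}$, $j<m$, are compact
on $L^2$. Hence $W(f_k)-W_0(f_k)\to0$ whenever $f_k\rightharpoonup0$. For such
sequences, \eqref{compact} and the properties of $V$ give, with some $c>0$,
\begin{equation}\label{W0}
W_0(f_k)\ge c\|f_k\|_{L^2}^2+o(1),\qquad
W_0(S_0(t)f_k)\le e^{-\nu t}W_0(f_k)+o(1).
\end{equation}

For the $i$-th component we use the travel time
$\theta_i(x)=\int_{x_i}^x1/\lambda_i\in[0,T_i]$ as coordinate, where
$T_i=\int_0^11/|\lambda_i|$. Then $S_0$ translates with unit speed. Define the
continuous function $\pi_i$ by $\pi_i(\theta_i(x))=P_{ii}(x)|\lambda_i(x)|$.

First let $f_k$ have the single nonzero component
$e^{\ii k\theta_i}\varphi(\theta_i)$, where $\varphi\in C_c^\infty(0,T_i-t)$ is
arbitrary. Then \eqref{W0} shows that $\pi_i$ has a positive lower bound and that
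$\pi_i(\theta+t)\le e^{-\nu t}\pi_i(\theta)$. Thus
\[
0<\pi_i(T_i)\le e^{-\nu T_i}\pi_i(0).
\]
Next let $0<t<\min_iT_i$, $v\in\mathbb R^n$ and $\varphi\in C_c^\infty(-t,0)$ with
$\int|\varphi|^2=1$. We choose
\[
(f_k)_i=v_i\,e^{\ii k(\theta_i-T_i)}\varphi(\theta_i-T_i),
\quad\text{so that}\quad
(S_0(t)f_k)_i=(Kv)_i\,e^{\ii k(\theta_i-t)}\varphi(\theta_i-t).
\]
If $i\neq j$ belong to the same edge, then $(\theta_i-\theta_j)'$ has no zero.
By the Riemann--Lebesgue lemma, the off-diagonal entries of $P$ drop out of
\eqref{W0} as $k\to\infty$. Letting $t\to0$ afterwards, we find
\[
\sum_i\pi_i(0)(Kv)_i^2\le\sum_i\pi_i(T_i)v_i^2
\le e^{-\nu\min_iT_i}\sum_i\pi_i(0)v_i^2 .
\]
So $|\Delta K\Delta^{-1}|<1$ for $\Delta=\diag(\pi_i(0)^{1/2})$. This completes
the proof of Theorem~\ref{thm:main}.

\medskip
For the boundary conditions considered in \cite{Gugat}, the condition on $\rho_2$
follows from stability.

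\begin{corollary}\label{cor:2x2}
Consider a $2\times2$ system $y_t+\Lambda y_x+My=0$ with smooth coefficients,
$\lambda_1>0>\lambda_2$, and
\[
y_1(t,0)=k_0\,y_2(t-\tau_0,0),\qquad y_2(t,1)=k_1\,y_1(t-\tau_1,1),
\]
where $\tau_0,\tau_1\ge0$ and each positive delay is represented by an edge. This
system is exponentially stable in $L^2$ if and only if it has a weighted Lyapunov
function.
\end{corollary}

\begin{proof}
Assume exponential stability and apply \eqref{gauge} with $\Delta=I$. The new
boundary matrix $KD$ is a weighted cyclic permutation. If $d$ is the product of
its $n$ weights, then $\rho_2(KD)=|d|^{1/n}$ and $S_0(T)=d\,I$ for $T=\sum_iT_i$.
The proof of \eqref{compact} did not use $V$, only the invertibility of $A$.
Applied to an orthonormal sequence, it gives $\|S(jT)\|_{L^2\to L^2}\ge|d|^j$ for
all $j$. Hence $|d|<1$, and Theorem~\ref{thm:main} applies. The converse was
noted in Section~\ref{sec:def}.
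\end{proof}

\begin{remark}
On a network, $\rho_2(KD)<1$ holds if $\rho_2(K)\le1$ and
$\int_0^1M_{ii}/|\lambda_i|>0$ for all $i$. This describes passive nodes and edges
with friction. Every exponentially stable network of this kind, with or without
cycles, has a Lyapunov function that is a sum of weighted integrals over the
edges.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} also determines the best decay rate. Apply it to
$M-\alpha I$ with $\alpha\ge0$. A weighted Lyapunov function with $\nu>2\alpha$
exists if and only if all eigenvalues have real part less than $-\alpha$ and
$\rho_2(KD\diag(e^{\alpha T_i}))<1$.
\end{remark}

\section{The influence of the source term on the order}
\label{sec:lower}

Proposition~\ref{prop:BC} might suggest that one or two derivatives are always
enough. To see that this is false, consider two identical edges $\iota=1,2$ with
$\cM>0$ and
\begin{equation}\label{net}
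\begin{gathered}
\partial_tu_\iota+\partial_xu_\iota=0,\qquad
\partial_tv_\iota-\partial_xv_\iota=2\cM u_\iota,\qquad v_\iota(t,1)=0,\\
u_1(t,0)=u_2(t,0)=v_1(t,0)-v_2(t,0).
\end{gathered}
\end{equation}
As in a Smith predictor, one edge cancels the response of the other. The
difference of the two edge states vanishes for $t\ge2$, and the state vanishes
for $t\ge4$. If we replace $v_\iota$ by $4v_\iota$, then \eqref{norm} holds with
$\rho=\frac12$, $c_0=1$ and $B=\max\{1,8\cM\}$. So Theorem~\ref{thm:upper}
applies.

\begin{theorem}\label{thm:lower}
\textbf{a)} Every weighted Lyapunov function for \eqref{net} has order
$m>\frac{\cM}{12\pi}-2$.

\textbf{b)} For every $m_0$ there is an exponentially stable $2\times2$ system on
a single interval, with speeds $\pm1$, a smooth source term and $K=0$, that has no
weighted Lyapunov function of order at most $m_0$.
\end{theorem}

For a Hermitian $2\times2$ matrix $\Psi$, let $\Psi[\zeta_1,\zeta_2]$ be the value
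of its form at $(\zeta_1,\zeta_2)^\top$. Put
\[
g(s)=2\cM\int_0^1e^{-2sx}\,dx=\cM\,\frac{1-e^{-2s}}{s}.
\]

\begin{lemma}\label{lem:poly}
Let $\Psi(\xi)$ be a nonzero polynomial of degree at most $2m$ with Hermitian
$2\times2$ coefficients. If
\begin{equation}\label{sep}
\Psi(\xi)[1,\,g(\ii\xi)]\le0\le\Psi(\xi)[1,\,1+g(\ii\xi)]\qquad(0<\xi\le\cM),
\end{equation}
then $m>\frac{\cM}{12\pi}-2$.
\end{lemma}

\begin{proof}
For each cube root of unity $z$, let $\zeta_z^-=\cM(1-z)$ and
$\zeta_z^+=\ii\xi+\cM(1-z)$. The six functions
\[
f_z^\pm(\xi)=\pm\Psi(\xi)[\ii\xi,\,\zeta_z^\pm]
\]
are real polynomials of degree at most $2m+2$. By \eqref{sep},
$f_z^\pm(\xi)\ge0$ if $\xi\in(0,\cM]$ and $e^{-2\ii\xi}=z$.

For $\xi\in(0,\cM]$ and either sign, the three numbers
$\alpha_z^\pm=\frac13(1\pm\frac\xi\cM\im z)$ are positive and have sum $1$.
Moreover $\sum_z\alpha_z^\pm z=\pm\frac{\ii\xi}{2\cM}$. With these weights, both
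triples $(\zeta_z^+)$ and $(\zeta_z^-)$ have the mean $\cM+\ii\xi/2$ and the
variance $\cM^2-\xi^2/4$. The function
$\zeta\mapsto\Psi(\xi)[\ii\xi,\zeta]$ is a linear combination of $1$, $\zeta$,
$\bar\zeta$ and $|\zeta|^2$. So its two averages agree, that is,
\begin{equation}\label{dep}
\sum_z\left(\alpha_z^+f_z^+(\xi)+\alpha_z^-f_z^-(\xi)\right)=0 .
\end{equation}

Consider an interval $I=(j\pi,(j+1)\pi]\subset(0,\cM]$. Each $f_z^\pm$ is
nonnegative at some point of $I$. Suppose that each of them either vanishes
identically or has no zero in $I$. Then all six are nonnegative on $I$, and by
\eqref{dep} they all vanish identically. So for every $\xi>0$, the function
$\zeta\mapsto\Psi(\xi)[\ii\xi,\zeta]$ vanishes at three points of each of two
different circles. Unless $\Psi(\xi)=0$, its zero set is contained in a single
circle or line. Hence $\Psi=0$, a contradiction.

Each such $I$ therefore contains a zero of a nonzero polynomial $f_z^\pm$. This
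gives $\lfloor\cM/\pi\rfloor\le6(2m+2)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{a)} Write $y_\iota=(u_\iota,v_\iota)$. The node condition is
$\Gamma_1y_1=\Gamma_2y_2$, where
\[
\Gamma_1y_1=(u_1(0),\,v_1(0)),\qquad \Gamma_2y_2=(u_2(0),\,u_2(0)+v_2(0)).
\]
Let $\mathcal Y_\iota$ be the space of smooth complex states on edge $\iota$ that
satisfy all compatibility conditions at the outer end $x=1$. The maps
$J_\iota y=(\Gamma_\iota\cA^jy)_{j=0}^m$ from $\mathcal Y_\iota$ to
$\mathbb C^{2m+2}$ are onto. If $J_1y_1=J_2y_2$, then $(y_1,y_2)\in X_{m+1}$.

A weighted Lyapunov function of order $m$ is a sum $V_1(y_1)+V_2(y_2)$ of
Hermitian forms. For $\varepsilon_0>0$ let
$Q_\iota(y)=-2\re V_\iota(\cA y,y)-\varepsilon_0\|y\|_{L^2}^2$. If
$\varepsilon_0$ is small, differentiating the decay estimate at $t=0$ gives
\[
Q_1(y_1)+Q_2(y_2)\ge0\qquad\text{whenever }J_1y_1=J_2y_2 .
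\]
Hence $\Phi(\zeta)=\inf\{Q_1(y):y\in\mathcal Y_1,\ J_1y=\zeta\}$ is finite, and
\begin{equation}\label{Phi}
\Phi(J_1y_1)\le Q_1(y_1),\qquad \Phi(J_2y_2)\ge-Q_2(y_2)\qquad
(y_\iota\in\mathcal Y_\iota).
\end{equation}
The function $\Phi$ is a Hermitian form. Indeed, $Q_1\ge0$ on $\ker J_1$. If
$\ell$ is a linear right inverse of $J_1$, then $Q_1(\ell\zeta)-\Phi(\zeta)$ is the
squared dual norm of $Q_1(\cdot,\ell\zeta)$ for the semi-inner product $Q_1$ on
$\ker J_1$.

For $\xi\in\mathbb R$, let $\varphi_\iota\in\mathcal Y_\iota$ be the solution of
$\cA\varphi_\iota=\ii\xi\varphi_\iota$ with $u_\iota(0)=1$. Then
\[
\Gamma_1\varphi_1=(1,\,g(\ii\xi)),\qquad \Gamma_2\varphi_2=(1,\,1+g(\ii\xi)),\qquad
Q_\iota(\varphi_\iota)=-\varepsilon_0\|\varphi_\iota\|_{L^2}^2<0 .
\]
Define $\Psi(\xi)$ as the matrix of the form
$\eta\mapsto\Phi\big(((\ii\xi)^j\eta)_{j=0}^m\big)$ on $\mathbb C^2$. It is a
polynomial in $\xi$ of degree at most $2m$, and \eqref{Phi} gives
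\begin{equation}\label{strict}
\Psi(\xi)[\Gamma_1\varphi_1]<0<\Psi(\xi)[\Gamma_2\varphi_2].
\end{equation}
Now Lemma~\ref{lem:poly} applies.

\textbf{b)} Choose $\cM=12\pi(m_0+2)$. We imitate the node by two narrow bumps in
the source term. For $0<\varepsilon<\frac12$, let
$\phi\in C_c^\infty(0,\varepsilon)$ be nonnegative with integral $1$, and let
$\psi=2\cM\,\mathbf 1_{[\varepsilon,1+\varepsilon]}*\phi$. On $[-2,2]$ consider
\[
u_t+u_x=(\phi(x)-\psi(-x))\,v,\qquad v_t-v_x=(\phi(-x)+\psi(x))\,u,\qquad
u(t,-2)=v(t,2)=0 .
\]
Put $e_\varepsilon(s)=\int\phi\,e^{2sx}dx$ and
$g_\varepsilon(s)=\int\psi\,e^{-2sx}dx$. For solutions of the form
$u=e^{s(t-x)}\tilde u(x)$, $v=e^{s(t+x)}\tilde v(x)$, the equations become
\[
\tilde u'=(\phi(x)-\psi(-x))e^{2sx}\tilde v,\qquad
\tilde v'=-(\phi(-x)+\psi(x))e^{-2sx}\tilde u .
\]
The supports of $\psi(-x)$, $\phi(-x)$, $\phi(x)$, $\psi(x)$ are disjoint and
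occur in this order. On each of them, one of $\tilde u$, $\tilde v$ is constant.
Starting from $(\tilde u,\tilde v)=(0,1)$ at $x=-2$, we find
\begin{equation}\label{left}
(\tilde u,\tilde v)(\varepsilon)=
\big(e_\varepsilon+(e_\varepsilon^2-1)g_\varepsilon,\ 1+e_\varepsilon g_\varepsilon\big),
\qquad \tilde v(2)=1-(e_\varepsilon^2-1)g_\varepsilon^2 .
\end{equation}
For $\re s\ge0$ we have
\[
|e_\varepsilon^2-1|\le4\varepsilon|s|\,|e^{4\varepsilon s}|,\qquad
|g_\varepsilon|\le|g|\,|e^{-2\varepsilon s}|,\qquad |s|\,|g|^2\le4\cM^2 .
\]
So if $16\cM^2\varepsilon<1$, there is no eigenvalue with $\re s\ge0$. By
Theorem~\ref{thm:main}, the system is then exponentially stable.

Suppose that for a sequence $\varepsilon\to0$ it has a weighted Lyapunov function
of order at most $m_0$. Cut the interval at $x=\varepsilon$. Let part $1$ be the
right part and part $2$ the left part, and let $\Gamma_\iota$ be the trace at the
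cut. The argument in a) gives polynomials $\Psi_\varepsilon$ of degree at most
$2m_0$ that satisfy \eqref{strict}. In the variables $(\tilde u,\tilde v)$, the
trace of $\varphi_1$ is $(1,g_\varepsilon)$ and that of $\varphi_2$ is given by
\eqref{left}. For fixed $s=\ii\xi$, the vectors $\Gamma_\iota\varphi_\iota$
therefore converge to $(1,g)$ and $(1,1+g)$. Scale the coefficient vector of
$\Psi_\varepsilon$ to norm $1$. A subsequence then converges to a nonzero $\Psi$
that satisfies \eqref{sep}. This contradicts Lemma~\ref{lem:poly} and the choice
of $\cM$.
\end{proof}

\section{Weighted Lyapunov functions for quasilinear systems}
\label{sec:quasi}

Consider the system
\begin{equation}\label{ql}
y_t+\widehat\Lambda(x,y)y_x+\widehat M(x,y)y=0,\qquad y_\inn=\widehat K(y_\out).
\end{equation}
The data are real and smooth near $y=0$, and $\widehat\Lambda$, $\widehat M$ are
block diagonal. We assume that $\widehat\Lambda(x,0)=\Lambda$,
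$\widehat M(x,0)=M$, $\widehat K(0)=0$ and $\widehat K'(0)=K$, and that the
linearization \eqref{sys} satisfies condition (ii) of Theorem~\ref{thm:main}. We
normalize it by \eqref{gauge} and use the notation of Section~\ref{sec:suff}.

The speeds on each edge are distinct. So for small $y$ there is a smooth block
diagonal matrix $\Omega(x,y)$ with $\Omega(x,0)=I$ such that
$\Lambda_y=\Omega\widehat\Lambda\Omega^{-1}$ is real and diagonal. For a solution
of class $C^{m+1}$ let
\[
z=(\beta-\partial_t)q(\partial_t)y,\qquad w=\Omega(x,y)(z_t+Nz),
\]
and define
\begin{equation}\label{Vql}
\widehat V(y)=\|w\|^2+B^2\|z\|^2+2\kappa\sum_{j=1}^r\re p_j\;\|q_j(\partial_t)y\|^2 .
\end{equation}
Once the time derivatives are eliminated with \eqref{ql}, this is the integral of
a smooth function of $x,y,\dots,\partial_x^my$.

Fix a time at which $\delta=\|y\|_{H^m}$ is small. The constants in the $O$-terms
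below depend on the system. The difference $\partial_t^jy-\cA^jy$ is a sum of
products of at least two factors $\partial_x^iy$, of total order at most $j$, with
smooth coefficients. As $H^1\subset L^\infty$, it is $O(\delta^2)$ in $H^{m-j}$
for $j\le m$. Differentiating the boundary condition gives
\begin{equation}\label{qlbc}
[\partial_t^jy]_K=O(\delta^2)\quad(j<m),\qquad
[\partial_t^my]_K=O\big(\delta|(\partial_t^my)_\out|+\delta^2\big).
\end{equation}
So the finitely many bounded functionals on $H^m$ that define $X_m$ are
$O(\delta^2)$ at $y$. Hence there is $\tilde y\in X_m$ with
\begin{equation}\label{close}
\|\partial_t^jy-A^j\tilde y\|_{H^{m-j}}=O(\delta^2)\qquad(0\le j\le m).
\end{equation}
In particular, $\widehat V(y)=V(\tilde y)+O(\delta^3)$.

Since $m\ge2$, differentiating \eqref{ql} shows that
$(\partial_t+\widehat\Lambda\partial_x+M)\partial_t^jy=O(\delta^2)$ in $L^2$ for
$j\le m$. The matrices $\Omega-I$ and $\Lambda_y-\Lambda$ and their first total
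derivatives are $O(\delta)$. The computation that led to \eqref{transport} now
gives
\[
w_t+\Lambda_yw_x=Zz+O(\delta^2)\quad\text{in }L^2 .
\]
Pointwise we have $w=\pm\Omega\,\partial_t^my+O(\delta)$. Together with
\eqref{qlbc}, this shows that the boundary values of $\partial_t^my$ and of $w$
are $O(|w_\out|+\delta)$, and that
\[
[w]_K=[Nz]_K+O(\delta|w_\out|+\delta^2).
\]
Integration by parts gives
$\re\langle(\Lambda_y-\Lambda)w_x,w\rangle=O(\delta|w_\out|^2+\delta^3)$. For small
$\delta$, the term $-c|w_\out|^2$ in \eqref{basic} absorbs all errors that contain
$w_\out$. Thus
\[
\frac{d}{dt}\|w\|^2\le-2\gamma\|w\|^2+2\re\langle Zz,w\rangle+C_0|[Nz]_K|^2
+O(\delta^3).
\]
We add the derivatives of the other terms in \eqref{Vql}, using \eqref{bezout}.
The resulting bound contains only $L^2$-products of time derivatives of order at
most $m$ and boundary values of those of order less than $m$. By \eqref{close} and
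\eqref{key}, for small $\delta$,
\[
\frac{d}{dt}\widehat V(y)\le\mathcal E(\tilde y)+O(\delta^3)\le-\frac{c_*}2\delta^2,
\qquad \frac{c_*}2\delta^2\le\widehat V(y)\le\frac2{c_*}\delta^2 .
\]
By continuity, $\delta$ stays small if it is small enough initially. This proves
the following result.

\begin{theorem}\label{thm:ql}
Let \eqref{ql} be as above, with a linearization that satisfies condition (ii) of
Theorem~\ref{thm:main}. Let $m$ be the order from Theorem~\ref{thm:upper}. There
are numbers $\varepsilon,c,\nu>0$ such that, for every $T>0$, each solution
$y\in C^{m+1}([0,T]\times[0,1])$ with $\|y(0)\|_{H^m}\le\varepsilon$ satisfies
\[
c\,\|y(t)\|_{H^m}^2\le\widehat V(y(t))\le e^{-\nu t}\,\widehat V(y(0))
\le c^{-1}e^{-\nu t}\|y(0)\|_{H^m}^2\qquad(0\le t\le T).
\]
\end{theorem}

\begin{remark}
Like \cite[Theorem 1]{Gugat}, this is an estimate for a given classical solution.
It needs smoother solutions, but no bound on the product of the length and the
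size of the source term. That spectral stability together with high-frequency
damping implies nonlinear stability is known in related settings \cite{MZ,FR}.
Theorem~\ref{thm:ql} adds that one local functional is monotone.
\end{remark}

\section{Conclusions}

For the systems of Section~\ref{sec:def} with $\rho_2(KD)<1$, weighted Lyapunov
functions exist in the whole region of exponential stability. Exponential weights
are enough for this, if they are applied to suitable combinations of derivatives.
On the other hand, no choice of weights makes a fixed order sufficient for all
source terms. In the worst case, the least order lies between the first and the
fifth power of the size of the normalized source term. We have not determined the
exact exponent. Speeds that cross on one edge, and systems in several space
dimensions, are not covered.

\end{document}
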